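\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\gam}{\boldsymbol{\gamma}}
\newcommand{\sig}{\boldsymbol{\sigma}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\E}{{\cal E}}
\newcommand{\T}{{\sf T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Strong Subadditivity and Convex-Roof Monogamy Single Out\\ the R\'enyi-2 Entropy of Gaussian States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On bosonic Gaussian states, the R\'enyi-2 entropy is strongly subadditive and its Gaussian convex roof is a monogamous measure of entanglement. We ask whether any other entropy has both properties. Among all functions of the nonzero spectrum that vanish on pure states, we prove that only its nonnegative multiples do. Neither continuity nor additivity is assumed. We also determine how the entanglement spectrum of one party of a pure Gaussian state can be shared among the others, for any number of modes per party: the optimal trade-offs are those of the eigenvalues of a sum of positive matrices. This classifies the monogamous Gaussian convex roofs of monotone spectral functions. It also gives a tight monogamy inequality for a single mode, and an optimal, energy-independent bound on the Gaussian entanglement of formation of $k$-extendible Gaussian states.
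\end{abstract}

\maketitle

The Shannon and von Neumann entropies owe part of their standing to uniqueness theorems. Additivity and subadditivity, with a few mild conditions, fix them up to a unit \cite{axioms}. The von Neumann entropy moreover obeys strong subadditivity \cite{lieb}, which for a functional $F$ reads
\begin{equation}\label{eq:ssa}
F(\rho_{AB})+F(\rho_{BC})\ge F(\rho_{ABC})+F(\rho_B).
\end{equation}
It fares less well with the monogamy inequality \cite{ckw}
\begin{equation}\label{eq:mono}
\sum_{j=1}^k\E(A:B_j)\le\E(A:B_1\ldots B_k).
\end{equation}
Its convex roof, the entanglement of formation, violates (\ref{eq:mono}) on three qubits and on Gaussian states of three modes \cite{ckw,contangle}.

On bosonic Gaussian states the usual axioms no longer select an entropy, since all the R\'enyi entropies ${\cal S}_\alpha(\rho)=(1-\alpha)^{-1}\ln\tr\rho^\alpha$ are additive and subadditive there \cite{camilo}. Adesso, Girolami and Serafini \cite{ags} made a case for $\alpha=2$ with two theorems: on Gaussian states ${\cal S}_2$ satisfies (\ref{eq:ssa}), and its Gaussian convex roof $\E_2$ satisfies (\ref{eq:mono}) for one mode per party. Lami, Hirche, Adesso and Winter \cite{schur} removed the restriction on the number of modes by bounding $\E_2$ by half the mutual information, and noted that this bound extends to $\alpha\ge2$. They later identified $\E_2$ with a Gaussian squashed entanglement \cite{logdet}. Gao and Adesso have recently shown that, on Gaussian states, the Gaussian roofs of orders $\alpha\ge1$ equal the unrestricted ones \cite{gao1,gao2}.

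In this Letter we ask whether the two theorems of Ref.~\cite{ags} characterize the entropy they are about. We show that they do (Theorem~\ref{th:unique}). If additivity is granted, it is enough to impose them on states of three modes.

The question requires knowing which Gaussian convex roofs are monogamous, and we settle this first. Theorem~\ref{th:share} gives the optimal trade-off between the entanglement spectra needed to form the reduced states $\rho_{AB_j}$, without reference to any measure. Theorem~\ref{th:class} turns it into a necessary and sufficient condition for (\ref{eq:mono}). The Gaussian convex-roof monogamy inequalities of Refs.~\cite{contangle,hiroshima,ags,schur} follow, together with strictly stronger ones. The closest exact results known to us concern other quantities. Ref.~\cite{eisert} determines the possible entanglement of each mode of a pure Gaussian state with all the rest. Ref.~\cite{share} proves a tight sum rule for parameters that govern steering by single-mode parties $B_j$; these are not entanglement measures, and their sum is bounded by the number of modes of $A$.

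\noindent{\bf Entropies and convex roofs for Gaussian states.}---
Up to displacements, an $n$-mode Gaussian state is specified by its covariance matrix (CM), a real symmetric $\gam$ with $\gam+i\Omega\ge0$. Here $\Omega$ is the symplectic form, and the vacuum has $\gam=\openone$. We refer to \cite{book} for the standard facts in this paragraph. The symplectic eigenvalues obey $\nu_i\ge1$, and the state is pure exactly when $\det\gam=\prod_i\nu_i^2=1$. The state is unitarily equivalent to a product of thermal modes with Boltzmann factors
\begin{equation}\label{eq:x}
x_i=\frac{\nu_i-1}{\nu_i+1}\in[0,1),
\end{equation}
which we list in decreasing order in a vector $\bx(\gam)$. A pure CM $\sig_{AB}$ is locally equivalent to a product of vacua and two-mode squeezed states with parameters $r_i$. The nonzero entries of both $\bx(\sig_A)$ and $\bx(\sig_B)$ are then the numbers $\tanh^2r_i$. We call $\bx(\sig_A)$ the entanglement spectrum. We write $\lam(Q)$ for the decreasingly ordered eigenvalues of a Hermitian matrix $Q$, and compare vectors entry by entry.

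An \emph{entropy functional} $F$ is any real function of the list of nonzero $x_i$ that vanishes on pure states. We write $F(\gam)$ or $F(\bx)$. Every function of the nonzero eigenvalues of the density operator that vanishes on pure states is of this kind. We call $F$ \emph{monotone} if $\bx\le\bx'$ implies $F(\bx)\le F(\bx')$, and \emph{additive} if $F(\bx)=\sum_i\varphi(x_i)$ with $\varphi(0)=0$. The R\'enyi entropies are both, with
\begin{equation}\label{eq:renyi}
\varphi_\alpha(x)=\frac{1}{\alpha-1}\ln\frac{1-x^\alpha}{(1-x)^\alpha}.
\end{equation}
In particular $\varphi_2(x)=2\operatorname{artanh}x=\ln\nu$, and the von Neumann entropy has $\varphi_1(x)=-\ln(1-x)-\frac{x\ln x}{1-x}$.

A \emph{seed} of $\gam$ is a pure CM $\sig\le\gam$. Seeds always exist, and the state can be prepared by randomly displacing any of them. The Gaussian convex roof of $F$ is \cite{geof}
\begin{equation}\label{eq:roof}
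\E_F(A:B)=\inf\{F(\sig_A):\ \sig\text{ a seed of }\gam_{AB}\}.
\end{equation}
We write $\E_\alpha$ when $F={\cal S}_\alpha$. Comparing determinants shows that a pure CM is its own only seed. If $\sig$ is a seed of $\gam_{AB_1\ldots B_k}$, then every seed of $\sig_{AB_j}$ is a seed of $\gam_{AB_j}$. Hence $\E_F$ satisfies (\ref{eq:mono}) on all Gaussian states as soon as it does on the pure ones.

\noindent{\bf Sharing of Gaussian entanglement spectra.}---
Centered pure Gaussian states are the vectors proportional to $\exp(\frac12\sum_{il}Z_{il}\hat a_i^\dagger\hat a_l^\dagger)|0\rangle$, where the Bargmann matrix $Z$ is complex symmetric with $\|Z\|<1$. Let $\Gamma$ denote the CM after the unitary change of basis from the quadratures to $(\hat a,\hat a^\dagger)$. Then
\begin{equation}\label{eq:cayley}
\Gamma+\openone=2[\openone-M(Z)]^{-1},\quad
M(Z)=\begin{pmatrix}0&Z\\ \bar Z&0\end{pmatrix}.
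\end{equation}
This is immediate for one squeezed mode, and follows in general because every such state is obtained from squeezed modes by a passive unitary. We use the notation $M(\cdot)$ for rectangular matrices too.

For a subsystem $P$ with complement $R$, block inversion of (\ref{eq:cayley}) gives
\begin{equation}\label{eq:schur}
\begin{split}
&2(\Gamma_P+\openone)^{-1}=\openone-M(Z_{PP})-N_P,\\
&N_P=M(Z_{PR})[\openone-M(Z_{RR})]^{-1}M(Z_{PR})^\dagger\ge0.
\end{split}
\end{equation}
Inversion reverses the order of positive matrices. A pure state of $P$ with Bargmann matrix $Y$ is therefore a seed of $\gam_P$ if and only if
\begin{equation}\label{eq:seed}
M(Z_{PP}-Y)+N_P\ge0.
\end{equation}

We need two lemmas, both proven in Appendix~\ref{app:lemmas}. The first comes from choosing the closest product Gaussian state as the vacuum. This adapts an idea used for finite-dimensional systems in Ref.~\cite{chs}.

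\begin{lemma}\label{le:normal}
For any pure Gaussian state and any partition of its modes into parties, there are local symplectic transformations after which $Z_{PP}=0$ for every party $P$.
\end{lemma}

\begin{lemma}\label{le:spec}
If a pure Gaussian state of $AB$ has $Z_{AA}=0$ and $Z_{AB}=T$, then $\bx(\gam_A)\ge\lam(TT^\dagger)$. Equality holds if also $Z_{BB}=0$.
\end{lemma}

\begin{theorem}\label{th:share}
Let $A$ consist of $n$ modes.

(a) For every pure CM $\gam_{AB_1\ldots B_k}$, with any number of modes in each $B_j$, there are seeds $\sig^{(j)}$ of $\gam_{AB_j}$ and $n\times n$ matrices $Q_j\ge0$ such that
\begin{equation}\label{eq:horn}
\bx(\sig^{(j)}_A)=\lam(Q_j),\qquad
\lam\Big(\sum_jQ_j\Big)\le\bx(\gam_A).
\end{equation}

(b) Conversely, let $Q_j\ge0$ be $n\times n$ matrices with $\sum_jQ_j<\openone$. There is a pure CM $\gam_{AB_1\ldots B_k}$, with $n$ modes per party, such that $\bx(\gam_A)=\lam(\sum_jQ_j)$ and every seed $\sig$ of $\gam_{AB_j}$ has $\bx(\sig_A)\ge\lam(Q_j)$, with equality for some seed.
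\end{theorem}

\noindent{\it Proof.}
(a) The claim is invariant under local symplectic transformations, so we take $Z$ as in Lemma~\ref{le:normal}. Put $T_j=Z_{AB_j}$ and $Q_j=T_jT_j^\dagger$. Let $\sig^{(j)}$ be the pure state of $P=AB_j$ with Bargmann matrix $Z_{PP}$, which is a seed by (\ref{eq:seed}). Both diagonal blocks of $Z_{PP}$ vanish, so Lemma~\ref{le:spec} gives $\bx(\sig^{(j)}_A)=\lam(Q_j)$. For the cut between $A$ and all other parties we have $T=(T_1,\ldots,T_k)$ and $TT^\dagger=\sum_jQ_j$. Lemma~\ref{le:spec} now gives the inequality in (\ref{eq:horn}).

(b) Set $Z_{AB_j}=Z_{B_jA}^\T=Q_j^{1/2}$, and let all other blocks vanish. Then $\|Z\|^2=\|\sum_jQ_j\|<1$, and $\bx(\gam_A)=\lam(\sum_jQ_j)$ by Lemma~\ref{le:spec}. Let $\sig$ be a seed on $P=AB_j$, with Bargmann matrix $Y$. Since $Z_{B_jR}=0$, the matrix $N_P$ is supported on $A$. The $B_jB_j$ block of (\ref{eq:seed}) is thus $-M(Y_{B_jB_j})$. It is positive semidefinite and traceless, hence zero. Positivity then forces the $AB_j$ block of (\ref{eq:seed}) to vanish too. So $Y_{B_jB_j}=0$ and $Y_{AB_j}=Q_j^{1/2}$. Lemma~\ref{le:spec}, with the parties exchanged, gives $\bx(\sig_A)=\bx(\sig_{B_j})\ge\lam(Q_j)$. The seed $Y=Z_{PP}$ attains equality. \hfill$\blacksquare$

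The possible spectra of Hermitian matrices and their sum are described by Horn's linear inequalities \cite{fulton}. By Theorem~\ref{th:share}, the same inequalities govern the optimal sharing of Gaussian entanglement, in the variables $\tanh^2r_i$.

\noindent{\bf Monogamous Gaussian measures.}---
We can now decide the monogamy of the roof of any monotone functional.

\begin{theorem}\label{th:class}
Let $F$ be a monotone entropy functional.

(a) $\E_F$ satisfies (\ref{eq:mono}) on all Gaussian states in which $A$ has $n$ modes if and only if
\begin{equation}\label{eq:super}
F(\lam(Q_1))+F(\lam(Q_2))\le F(\lam(Q_1+Q_2))
\end{equation}
for all $n\times n$ matrices $Q_1,Q_2\ge0$ with $Q_1+Q_2<\openone$.

(b) If $F(\bx)=\sum_i\varphi(x_i)$ is additive, then $\E_F$ satisfies (\ref{eq:mono}) on all Gaussian states if and only if $\varphi$ is convex on $[0,1)$.
\end{theorem}

\noindent{\it Proof.}
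(a) On the states of Theorem~\ref{th:share}(b) with $k=2$, inequality (\ref{eq:mono}) is exactly (\ref{eq:super}). Conversely, for a pure state, Theorem~\ref{th:share}(a) and repeated use of (\ref{eq:super}) give
\[
\sum_j\E_F(A:B_j)\le F\Big(\lam\Big(\sum_jQ_j\Big)\Big)\le F(\gam_A).
\]

(b) For convex $\varphi$, (\ref{eq:super}) is Rotfel'd's inequality \cite{bhatia}. Indeed, with $T=(Q_1^{1/2},Q_2^{1/2})$, the matrix $T^\dagger T$ has the same nonzero eigenvalues as $Q_1+Q_2$, and its spectrum majorizes that of its block diagonal part $Q_1\oplus Q_2$. Conversely, let $Q_1,Q_2$ be $x$ times two rank-one projectors on $\mathbb C^2$. Their sum can have eigenvalues $x\pm\delta$ for any $0\le\delta\le x$. So $2\varphi(x)\le\varphi(x+\delta)+\varphi(x-\delta)$ whenever $x+\delta<1$, and a monotone midpoint convex function is convex. \hfill$\blacksquare$

The choice $\varphi(x)=x$ shows that the roof of $\sum_i\tanh^2r_i$ is monogamous, although it stays bounded at infinite squeezing. When $A$ is a single mode and the $B_j$ are arbitrary, this reads
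\begin{equation}\label{eq:tight}
\sum_{j=1}^k\tanh\frac{\E_2(A:B_j)}2\le\tanh\frac{\E_2(A:B_1\ldots B_k)}2
\end{equation}
for every Gaussian state. By Theorem~\ref{th:share}(b), every list of values that saturates (\ref{eq:tight}) occurs. The corresponding states are made by distributing one arm of a two-mode squeezed state with beam splitters.

Since $\operatorname{artanh}$ is strictly convex on $[0,1)$, (\ref{eq:tight}) implies the monogamy of $\E_2$ and improves on it whenever two terms are nonzero. For example, (\ref{eq:mono}) allows $\E_2(A:B_1)$ and $\E_2(A:B_2)$ to diverge together. By (\ref{eq:tight}) the smaller of them is always below $\ln3$, and this constant is optimal.

For a single mode $A$ one has $\tanh(\E_2/2)=\varphi_1^{-1}(\E_1)$, as both equal the least value of $x$ over the seeds. By Theorem~1 of Ref.~\cite{gao1}, $\E_1$ is the entanglement cost of any Gaussian state. Thus (\ref{eq:tight}) is also a tight monogamy relation for the entanglement cost.

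Among the R\'enyi roofs, $\E_\alpha$ is monogamous exactly for $\alpha\ge2$. In that range
\[
\varphi_\alpha'(x)=\frac{\alpha}{\alpha-1}\,\frac{1-x^{\alpha-1}}{1-x}\,\frac1{1-x^\alpha}
\]
is a product of positive nondecreasing factors, in agreement with Ref.~\cite{schur}. For the converse, three-mode monogamy requires $\varphi(2x)\ge2\varphi(x)$, and hence
\begin{equation}\label{eq:slope}
\varphi(x)\ge\lim_{m\to\infty}2^m\varphi(2^{-m}x)=\varphi'(0)\,x.
\end{equation}
This fails for $0<\alpha\le1$, where $\varphi_\alpha'(0)=\infty$. It also fails for $1<\alpha<2$, where $(\alpha-1)\varphi_\alpha(x)=\alpha x-x^\alpha+O(x^2)$.

Two further consequences are derived in Appendix~\ref{app:appl}. First, the Gaussian roofs of the squared logarithmic negativity and of the squared negativity, studied for one mode per party in Refs.~\cite{contangle,hiroshima}, are monogamous for any number of modes per party. Second, let a Gaussian state of $n_A+n_B$ modes be $k$-extendible on $B$, with $k\ge2$. Then it has a seed with all $\tanh^2r_i<1/k$, so that
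\begin{equation}\label{eq:ext}
\E_1(A:B)<\min\{n_A,n_B\}\Big[\frac{k\ln k}{k-1}-\ln(k-1)\Big].
\end{equation}
The right-hand side cannot be lowered. The earlier bound \cite{extend} diverges with ${\cal S}_2(\rho_A)$.

\noindent{\bf Uniqueness of the R\'enyi-2 entropy.}---
By (\ref{eq:slope}), monogamy prevents an entropy from bending downwards near the pure states. Strong subadditivity pulls in the opposite direction, as the next lemma makes precise. Its proof is in Appendix~\ref{app:ssa}.

\begin{lemma}\label{le:ssa}
Let $f$ be continuous, nondecreasing and concave on $[1,\infty)$, with right derivative $f'$ and $f'(1)=1$. Suppose that $\sum_if(\nu_i)$ satisfies (\ref{eq:ssa}) on all Gaussian states of three single modes $A,B,C$. Then $w=1/f'$ is finite and concave on $[1,\infty)$, and $w(\nu)\ge\nu$.
\end{lemma}

\begin{theorem}\label{th:unique}
Let $F$ be an entropy functional. Then $F$ satisfies (\ref{eq:ssa}) and $\E_F$ satisfies (\ref{eq:mono}) on all Gaussian states if and only if $F=c\,{\cal S}_2$ for some $c\ge0$. If $F$ is additive, it suffices to assume the two inequalities for three parties with one mode each.
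\end{theorem}

\noindent{\it Proof.}
The multiples $c\,{\cal S}_2$ have both properties \cite{ags,schur}. We prove the converse in three steps.

\emph{Additivity.} Taking $B$ in the vacuum in (\ref{eq:ssa}) shows that $F$ is subadditive. In particular $F(\gam_1\oplus\gam_2)\le F(\gam_1)+F(\gam_2)$. For the reverse inequality, put $\gam_j$ on $A_j$, let $\boldsymbol\pi_j$ be a Gaussian purification on $A_jB_j$, and consider $\boldsymbol\pi_1\oplus\boldsymbol\pi_2$ with $A=A_1A_2$. A seed $\sig$ of $\gam_{AB_1}=\boldsymbol\pi_1\oplus\gam_2$ obeys $\sig_{A_1B_1}\le\boldsymbol\pi_1$ and $\det\sig_{A_1B_1}\ge1=\det\boldsymbol\pi_1$, so $\sig_{A_1B_1}=\boldsymbol\pi_1$. The matrix $\gam_{AB_1}-\sig\ge0$ then has a zero diagonal block, so $\sig=\boldsymbol\pi_1\oplus\sig'$ with $\sig'$ pure. Hence $\E_F(A:B_1)=F(\gam_1)$, and likewise for $B_2$. Now (\ref{eq:mono}) gives $F(\gam_1)+F(\gam_2)\le F(\gam_1\oplus\gam_2)$. We may therefore write
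\[
F=\sum_if(\nu_i)=\sum_i\varphi(x_i),\qquad f(1)=\varphi(0)=0.
\]
From here on only three modes are used.

\emph{Regularity.} Subadditivity on two-mode squeezed states gives $f\ge0$. On two thermal modes mixed at a balanced beam splitter it gives $f(\nu+\delta)+f(\nu-\delta)\le2f(\nu)$. A midpoint concave function that is bounded below on an open interval is continuous and concave there \cite{bernstein}. Being nonnegative and concave on $(1,\infty)$, with $f(1)=0$, the function $f$ is nondecreasing. Theorem~\ref{th:share}(b) with $n=1$ and (\ref{eq:mono}) now yield $\varphi(2x)\ge2\varphi(x)$, so $\varphi(x)=O(x)$. Thus $f$ is continuous at $1$, its right derivative $c=f'(1)$ is finite, and (\ref{eq:slope}) holds. If $c=0$, then $f=0$. Otherwise we rescale to $c=1$, and (\ref{eq:slope}) becomes
\begin{equation}\label{eq:lower}
\varphi(x)\ge2x.
\end{equation}

\emph{Rigidity.} By Lemma~\ref{le:ssa}, $w=1/f'$ is concave, with $w(1)=1$ and $w(\nu)\ge\nu$. Suppose that $w(\nu_0)>\nu_0$ for some $\nu_0$. By concavity there is $\kappa>1$ with $w(1+s)\ge1+\kappa s$ for $0\le s\le\nu_0-1$. At $\nu=1+s$ we have $d\nu/dx=2(1+s/2)^2$, so
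\[
\varphi'(x)\le\frac{2(1+s/2)^2}{1+\kappa s}<2
\]
for all small $s>0$. Integrating gives $\varphi(x)<2x$ for small $x>0$, which contradicts (\ref{eq:lower}). Therefore $w(\nu)=\nu$ and $f(\nu)=\ln\nu$. \hfill$\blacksquare$

Both hypotheses are needed. The von Neumann entropy has only the first property. The entropies ${\cal S}_\alpha$ with $\alpha>2$ have the second and are subadditive \cite{camilo}, so (\ref{eq:ssa}) cannot be weakened to subadditivity.

The bound of Ref.~\cite{schur} characterizes ${\cal S}_2$ in the same way. Suppose that $2\E_F(A:B)\le F(\gam_A)+F(\gam_B)-F(\gam_{AB})$ on all Gaussian states. Adding this for the pairs $AB_1$ and $AB_2$ of a pure tripartite state gives (\ref{eq:mono}) for $k=2$, the only case used above. Hence a strongly subadditive $F$ obeying this bound is a multiple of ${\cal S}_2$.

\noindent{\bf Conclusions.}---
On Gaussian states, strong subadditivity and monogamy of the Gaussian convex roof determine the entropy up to a unit. The preference for ${\cal S}_2$ argued in Ref.~\cite{ags} thus has an axiomatic basis. Monogamy alone leaves much more freedom, which we have described completely for monotone functionals: the quantity shared among the parties is a positive matrix with eigenvalues $\tanh^2r_i$.

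Our results concern bosonic Gaussian states and pairs with one party in common. The normal form of Lemma~\ref{le:normal} treats all parties alike and supplies seeds for all pairs at once. It may therefore help to find the optimal trade-offs on other graphs, such as triangles and chains, which we leave open.

\clearpage
\onecolumngrid
\begin{center}
Supplemental Material
\end{center}
\appendix

\section{Proofs of Lemmas \ref{le:normal} and \ref{le:spec}}\label{app:lemmas}

\noindent{\bf Normal form.}---
Let $\gam$ be a pure CM of $m$ modes. We minimize $\det(\gam+\boldsymbol\tau)$ over the pure CMs $\boldsymbol\tau=\bigoplus_P\boldsymbol\tau_P$ that are products over the parties. These form a closed set, and $\det(\gam+\boldsymbol\tau)\ge\lambda_{\min}(\gam)^{2m-1}\|\boldsymbol\tau\|$, so a minimizer exists. Local symplectic transformations, applied to both matrices, preserve the determinant and the set of product CMs. We may therefore assume that the minimizer is the vacuum.

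Let $Z$ be the Bargmann matrix of $\gam$ in this frame, and let $W=\bigoplus_PZ_{PP}$. For small real $\epsilon$, the matrix $\epsilon W$ describes a product state, whose CM in the complex basis is $\Gamma_\epsilon=\openone+2\epsilon M(W)+O(\epsilon^2)$. By stationarity and (\ref{eq:cayley}),
\[
0=\frac{d}{d\epsilon}\ln\det(\Gamma+\Gamma_\epsilon)\Big|_{\epsilon=0}
=\tr\big\{[\openone-M(Z)]M(W)\big\}
=-2\operatorname{Re}\tr(Z\bar W)=-2\tr(WW^\dagger).
\]
Hence $W=0$. \hfill$\blacksquare$

\bigskip
\noindent{\bf Spectral bound.}---
Let $A$ have $n$ modes, and write $D=Z_{BB}$ and $N=N_A$. By (\ref{eq:schur}),
\[
H:=\Gamma_A+\openone=2(\openone-N)^{-1},\qquad N=M(T)[\openone-M(D)]^{-1}M(T)^\dagger.
\]
The lower right block of $[\openone-M(D)]^{-1}$ is $(\openone-D^\dagger D)^{-1}$. The upper left $n\times n$ block of $N$ is therefore
\begin{equation}\label{eq:N11}
N_{11}=T(\openone-D^\dagger D)^{-1}T^\dagger\ge TT^\dagger.
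\end{equation}

Fix $x\in(0,1)$ and put $\nu=(1+x)/(1-x)$. Let $K=\openone_n\oplus(-\openone_n)$ and $J=\openone+\nu K$, and let $n_+(\cdot)$ count positive eigenvalues. Then $n_+(H)=2n$, and $J$ is invertible with $n_+(J)=n$. By Williamson's theorem, a congruence that preserves $K$ brings $\Gamma_A$ to ${\rm diag}(\nu_i)\oplus{\rm diag}(\nu_i)$. Sylvester's law of inertia gives
\[
n_+(H-J)=n_+(\Gamma_A-\nu K)=n+\#\{i:x_i>x\}.
\]
Computing the inertia of $\left(\begin{smallmatrix}H&\openone\\ \openone&J^{-1}\end{smallmatrix}\right)$ from each of its two Schur complements gives
\[
2n+n_+(J^{-1}-H^{-1})=n+n_+(H-J).
\]
Moreover $2J^{-1}-\openone=-(x\openone_n\oplus x^{-1}\openone_n)$ and $2H^{-1}=\openone-N$. Combining these facts,
\begin{equation}\label{eq:count}
\#\{i:x_i>x\}=n_+\big(N-(x\openone_n\oplus x^{-1}\openone_n)\big)
\ge n_+(N_{11}-x\openone_n)\ge n_+(TT^\dagger-x\openone_n).
\end{equation}
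The first inequality comes from passing to a principal submatrix, and the second from (\ref{eq:N11}). Since $x$ is arbitrary, $\bx(\gam_A)\ge\lam(TT^\dagger)$.

If $D=0$, then $N=TT^\dagger\oplus\overline{TT^\dagger}$. As $\overline{TT^\dagger}<\openone_n<x^{-1}\openone_n$, both inequalities in (\ref{eq:count}) are then equalities. \hfill$\blacksquare$

\section{Proof of Lemma \ref{le:ssa}}\label{app:ssa}

We show that three-mode strong subadditivity forces L\"owner's $2\times2$ condition for matrix monotonicity \cite{bhatia} on $-f'$, extended to negative arguments as an odd function. A link in the opposite direction is due to Audenaert, Hiai and Petz \cite{ahp}, who proved that $\tr f$ is strongly subadditive on positive block matrices when $-f'$ is operator monotone. The argument below is self-contained.

\bigskip
\noindent{\bf Smoothing.}---
Let $\mu_\delta$ be a smooth probability density with compact support in $(1,1+\delta)$, and set
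\[
h(\nu)=\int f(t\nu)\,\mu_\delta(t)\,dt,\qquad
g(\nu)=h'(\nu)=\int tf'(t\nu)\,\mu_\delta(t)\,dt\ge0.
\]
The function $h$ is smooth on $(1,\infty)$. For $t\ge1$, the matrix $t\gam$ is a CM with symplectic eigenvalues $t\nu_i$. Hence $\sum_ih(\nu_i)$ satisfies (\ref{eq:ssa}) on three modes. Since $f'$ is right continuous, $g\to f'$ pointwise as $\delta\to0$. We take $\delta$ small enough that $g$ is not identically zero. We extend $h$ to $(-\infty,-1)$ as an even function, so that $g$ is odd.

\bigskip
\noindent{\bf Test states.}---
Fix real numbers $a>1$ and $b\ne a$ with $|b|>1$, and let $s$ be the sign of $b$. Given real $c_1,c_2$, put $u=c_1+c_2$ and $v=c_2(b-a)$. With rows and columns labeled $A,B,C$, define
\[
G=\begin{pmatrix}a&\epsilon&\epsilon^2u\\ \epsilon&|b|&s\epsilon v\\ \epsilon^2u&s\epsilon v&a\end{pmatrix},\qquad
\Sigma={\rm diag}(1,s,1),\qquad L=\Sigma G.
\]
Let $\gam$ have position block $G$, momentum block $\Sigma G\Sigma$, and no correlations between positions and momenta. For small $\epsilon$ we have $\gam>\openone$, so $\gam$ is a CM.

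For a set $P$ of modes, the squared symplectic eigenvalues of $\gam_P$ are the eigenvalues of the product $(\Sigma G\Sigma)_PG_P=L_P^2$. The eigenvalues of $L_P$ are real, because $L_P$ is similar to $G_P^{1/2}\Sigma_PG_P^{1/2}$. Since $h$ is even, (\ref{eq:ssa}) becomes
\[
\Delta:=\tr h(L_{ABC})+\tr h(L_B)-\tr h(L_{AB})-\tr h(L_{BC})\le0.
\]

Let $p_P(z)=\det(z-L_P)$, and let $z$ run over two fixed, small, disjoint circles around $a$ and $b$. The Schur complement of the entry $z-b$ in $z-L$ has diagonal entries $z-a+O(\epsilon^2)$. Both of its off-diagonal entries equal $-\epsilon^2[u+v/(z-b)]$. Therefore, uniformly on the circles,
\[
{\cal R}(z):=\frac{p_{ABC}(z)\,p_B(z)}{p_{AB}(z)\,p_{BC}(z)}
=1-\epsilon^4\Big(\frac{c_1}{z-a}+\frac{c_2}{z-b}\Big)^2+O(\epsilon^6).
\]
By Gershgorin's theorem, all the eigenvalues in $\Delta$ lie within $O(\epsilon)$ of $a$ or $b$. Replacing $h$ near each of these two points by its Taylor polynomial $\tilde h$ of degree four thus changes $\Delta$ by $O(\epsilon^5)$. The residue theorem and an integration by parts give
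\[
\Delta=-\frac1{2\pi i}\oint\tilde h'(z)\ln{\cal R}(z)\,dz+O(\epsilon^5)
=\frac{\epsilon^4}{2\pi i}\oint\tilde h'(z)\Big(\frac{c_1}{z-a}+\frac{c_2}{z-b}\Big)^2dz+O(\epsilon^5).
\]
Evaluating the residues and letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:loewner}
c_1^2\,g'(a)+2c_1c_2\,\frac{g(a)-g(b)}{a-b}+c_2^2\,g'(b)\le0
\qquad\text{for all real }c_1,c_2.
\end{equation}

\bigskip
\noindent{\bf Consequences.}---
First take $b=-a$ and $c_1=c_2=1$. Then (\ref{eq:loewner}) reads $g'(a)+g(a)/a\le0$. So $\nu g(\nu)$ is nonincreasing on $(1,\infty)$, and $g(\nu)\to0$ as $\nu\to\infty$.

Next take $a,b>1$. Then (\ref{eq:loewner}) implies
\begin{equation}\label{eq:det}
g'(a)\,g'(b)\ge\Big(\frac{g(a)-g(b)}{a-b}\Big)^2.
\end{equation}
If $g'$ vanished at one point, $g$ would be constant and hence zero, which we have excluded. Thus $g'<0$ and $g>0$ on $(1,\infty)$. The function $w_\delta=1/g$ has $w_\delta'>0$ and tends to infinity. Dividing (\ref{eq:det}) by $g(a)^2g(b)^2$ shows that $w_\delta$ satisfies (\ref{eq:det}) as well. This says that
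\[
b\longmapsto\frac{w_\delta'(a)}{w_\delta(b)-w_\delta(a)}-\frac1{b-a}
\]
has nonpositive derivative for $b>a$. It tends to $-w_\delta''(a)/[2w_\delta'(a)]$ as $b\to a$, and to $0$ as $b\to\infty$. Hence $w_\delta''(a)\le0$.

Finally let $\delta\to0$, so that $w_\delta\to w=1/f'$ pointwise in $(0,\infty]$. The limit is finite near $1$, since $f'(\nu)\to1$ as $\nu\to1$. A concave function lies below the extension of any of its chords, so $w$ is finite everywhere, and it is concave. The function $\nu f'(\nu)$ is nonincreasing with limit $1$ at $\nu=1$, which gives $w(\nu)\ge\nu$. \hfill$\blacksquare$

\section{Negativities and extendible states}\label{app:appl}

\noindent{\bf Squared negativities.}---
A pure Gaussian state has logarithmic negativity $E_N=2\sum_ir_i=2\sum_i\operatorname{artanh}\sqrt{x_i}$. For the monotone functional $F=E_N^2$ we can write
\[
F(\lam(Q))=4\big(\tr\sqrt{\theta(Q)}\,\big)^2,\qquad\theta(x)=\operatorname{artanh}^2\sqrt x.
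\]
The power series of $\theta$ in $x$ has nonnegative coefficients and no constant term, so $\theta$ is increasing and convex.

We use the following theorem of Aujla and Bourin \cite{aujla}. If $\theta$ is nondecreasing and convex on $[0,\infty)$ with $\theta(0)=0$, then for all $Q_1,Q_2\ge0$ there are unitaries $U,V$ with
\[
\theta(Q_1+Q_2)\ge U\theta(Q_1)U^\dagger+V\theta(Q_2)V^\dagger.
\]
It applies here after continuing $\theta$ along its tangent beyond $\|Q_1+Q_2\|$. By the Cauchy--Schwarz inequality,
\[
(\tr\sqrt X)^2=\inf\{\tr(XW):\ W>0,\ \tr W^{-1}=1\},
\]
so this unitarily invariant function of $X\ge0$ is monotone and superadditive. Hence $F$ satisfies (\ref{eq:super}).

The squared negativity of a pure state is $\frac14(e^{\sqrt F}-1)^2=\frac14\sum_{l\ge2}(2^l-2)F^{l/2}/l!$. This is an increasing convex function of $F$ that vanishes at zero, so it satisfies (\ref{eq:super}) too. By Theorem~\ref{th:class}(a), both Gaussian roofs are monogamous for any number of modes per party.

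\bigskip
\noindent{\bf Extendible states.}---
A state of $AB$ is $k$-extendible on $B$ if it is the marginal of a state of $AB_1\ldots B_k$ that is invariant under permutations of the $B_j$. For a Gaussian state the extension can be chosen Gaussian (Theorem~1 of Ref.~\cite{extend}); let $\gam$ be its CM. The matrix geometric mean $\sig=\gam\,\#\,(\Omega\gam^{-1}\Omega^\T)$ is a seed of $\gam$ \cite{schur}. It is permutation invariant, because the geometric mean is covariant under congruences.

We repeat the proof of Lemma~\ref{le:normal} for $\sig$, minimizing only over CMs of the form $\boldsymbol\tau_A\oplus\boldsymbol\tau_B^{\oplus k}$. The same symplectic transformation is then applied to every $B_j$, so $Z$ remains permutation invariant. The variation $\epsilon W$ has equal blocks on the $B_j$ and is admissible. Hence all diagonal blocks of $Z$ vanish, as before.

In the proof of Theorem~\ref{th:share}(a), all the $Q_j$ now coincide, and (\ref{eq:horn}) gives $kQ_1<\openone$. Thus $\gam_{AB_1}\ge\sig_{AB_1}$ has a seed with entanglement spectrum $\lam(Q_1)$, all of whose entries are below $1/k$. At most $m=\min\{n_A,n_B\}$ of them are nonzero. Therefore $\E_1(A:B)<m\,\varphi_1(1/k)$, which is (\ref{eq:ext}).

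For optimality, take $Q_j=(x/k)\openone_m$ in Theorem~\ref{th:share}(b). The state constructed there is permutation invariant, and $\E_1(A:B_1)=m\,\varphi_1(x/k)$ tends to the bound as $x\to1$. Any remaining modes are left in the vacuum. This does not change $\E_1$, by the factorization of seeds shown in the first step of the proof of Theorem~\ref{th:unique}. \hfill$\blacksquare$

\end{document}
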